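\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cp}{\stackrel{\PP}{\longrightarrow}}

\title{Biased or not biased?\\ The price of exact unbiasedness for tests of fit to location-scale families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\renewcommand{\thefootnote}{}
\footnotetext{{\em MSC 2020 subject classifications.} Primary 62G10; Secondary 62G20, 62G35.}
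\footnotetext{{\em Key words and phrases.} Goodness-of-fit; unbiased test; logistic distribution; outliers; Stein's method.}}

\begin{abstract}
We determine how much power is lost asymptotically, in the worst case over all distributions, when a standard test of fit to a smooth location-scale family is replaced by a randomised test that is unbiased at every sample size. The standard tests considered use M-estimators and reject for a large norm of an asymptotically linear and Gaussian process of the scaled residuals. By a second-order form of Stein's method we construct exactly unbiased level $\alpha$ tests that have power at least
$\beta-(1-\beta)\log\{(1-\alpha)/(1-\beta)\}-o(1)$
wherever the given test has power $\beta\ge\alpha$, uniformly over all distributions. If gross outliers force the given test to reject, this curve cannot be improved at any $\beta$, and the smallest worst-case loss tends to $(1-\alpha)/e$. If the process and the estimating equations have bounded summands that satisfy a mild continuity condition, that loss tends to $0$. For the logistic family, the Stein-type test of Allison, Ebner and Smuts and the Kolmogorov--Smirnov, Cram\'er--von Mises and Watson tests fall in the first case with moment or maximum-likelihood estimators, and in the second case with a bounded M-estimator. No rate of convergence is obtained.
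\end{abstract}

\section{Introduction}\label{sec:intro}

Unbiasedness goes back to \citet{NP36}. It asks that a false hypothesis be rejected at least as often as a true one. Omnibus tests of fit often fail this requirement, as \citet{Massey50} observed for the Kolmogorov test and \citet{Thompson66} for the Cram\'er--von Mises test. A recent instance is found in \citet{AES21}, who proposed a weighted $L^2$-test for the logistic law based on a Stein characterisation. In their simulations with $20$ observations at the $5\%$ level, this test rejects normal samples in only $2$ to $3\%$ of the cases, and four classical competitors do so in $4\%$ of the cases.

Some exactly unbiased omnibus tests are known. \citet{Lehmann51} constructed strictly unbiased and consistent tests of homogeneity, independence and symmetry, and \citet{CS75} proved that the chi-squared test with equiprobable cells is unbiased. \citet{JK12} study the unbiasedness of multivariate rank tests, and \citet{McC25} gives an algebraic criterion for the existence of unbiased tests in multinomial models. For the power of omnibus tests in Gaussian limit experiments we refer to \citet{Janssen00}. These results do not say how much power must be given up when a standard test is replaced by an unbiased one. Since an omnibus test is used when the alternative is unknown, the comparison should cover all distributions at once, including those that vary arbitrarily with the sample size. In this paper we carry out this comparison for location-scale families. We are not aware of an earlier determination of the worst-case loss.

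To be precise, let $F_0$ be a distribution function with a continuous positive density $f_0$ on $\R$ such that $(1+|x|)f_0(x)$ is bounded, and put $\cF=\{F_0((\cdot-\mu)/\sigma):\mu\in\R,\sigma>0\}$. Given independent and identically distributed (iid.) observations $X_1,\dots,X_n$ with distribution $F$, we test
\[
H_0:\ F\in\cF
\]
against all other distributions on $\R$. A test is a measurable map $\phi:\R^n\to[0,1]$. We fix $\alpha\in(0,1)$ and call $\phi$ \emph{unbiased} if $\E_F\phi=\alpha$ for $F\in\cF$ and $\E_F\phi\ge\alpha$ for every $F$. Requiring only $\E_F\phi\le\alpha$ on $\cF$ gives the same class, because each null distribution is a limit of alternatives in total variation.

Our starting point is an elementary consequence of the classical first-order condition for unbiasedness. It says that an unbiased test cannot react to a single outlier.

\begin{theorem}\label{thm:one}
Let $\phi$ be unbiased, let $Q$ be absolutely continuous, and let $F=(1-p)F_0+pQ$ with $0<p<1$. Then
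\[
\E_F\phi\le 1-(1-\alpha)\left[(1-p)^n+np(1-p)^{n-1}\right].
\]
\end{theorem}
\begin{proof}
We may assume that $\phi$ is symmetric. Put $h(x)=\E_{F_0}\phi(x,X_2,\dots,X_n)$. If $f$ is bounded and $\int f\,\mathrm dF_0=0$, the power at $(1+tf)\,\mathrm dF_0$ has a minimum at $t=0$. Its derivative $n\int hf\,\mathrm dF_0$ therefore vanishes, and so $h=\alpha$ almost everywhere. Thus $\phi$ has conditional expectation $\alpha$ given that no observation, or exactly one, comes from $Q$.
\end{proof}

The tests to be imitated depend on the scaled residuals $Y_{n,j}=(X_j-\widehat\mu_n)/\widehat\sigma_n$. Here $\widehat\mu_n$ and $\widehat\sigma_n>0$ solve
\begin{equation}\label{eq:est}
\sum_{j=1}^n\psi(Y_{n,j})=0
\end{equation}
for a continuous function $\psi=(\psi_1,\psi_2):\R\to\R^2$. Let $\cT$ be countable, let $\|\cdot\|$ be the supremum norm, and let $\kappa:\R\to\ell^\infty(\cT)$ have measurable coordinates. We put
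\begin{equation}\label{eq:test}
Z_n=\frac1{\sqrt n}\sum_{j=1}^n\kappa(Y_{n,j}),\qquad \phi_n=\one\{\|Z_n\|>c_n\},\qquad\beta_n(F)=\E_F\phi_n,
\end{equation}
where the constants $c_n$ satisfy $\beta_n(F_0)\to\alpha$. We set $Z_n=0$ if the sample is constant or \eqref{eq:est} has no solution. Every separable Hilbert space embeds isometrically in such a space $\ell^\infty(\cT)$, so \eqref{eq:test} covers weighted $L^2$-statistics as well as supremum statistics.

Define
\[
\Gamma_\alpha(\beta)=\beta-(1-\beta)\log\frac{1-\alpha}{1-\beta},\qquad\alpha\le\beta<1,
\]
with $\Gamma_\alpha(1)=1$ and $\Gamma_\alpha(\beta)=\alpha$ for $\beta<\alpha$. This function is continuous and nondecreasing, and Table~\ref{tab:gamma} lists some of its values. If outliers force $\phi_n$ to reject, Theorem~\ref{thm:one} yields alternatives at which $\phi_n$ has limiting power $\beta$ while no unbiased test exceeds $\Gamma_\alpha(\beta)$. Our main result is the converse. Under regularity conditions that involve no alternative distribution, a single sequence of unbiased tests has power at least $\Gamma_\alpha(\beta_n(F))-o(1)$, uniformly in $F$.

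\begin{table}[ht]
\centering
\caption{Values of $\Gamma_\alpha$ for $\alpha=0.05$}\label{tab:gamma}
\medskip
\begin{tabular}{|l|ccccc|}
\hline
Power $\beta$ of the given test & 0.05 & 0.50 & 0.80 & 0.95 & 0.99\\
Guaranteed power $\Gamma_\alpha(\beta)$ & 0.05 & 0.18 & 0.49 & 0.80 & 0.94\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:main} states the assumptions and the main theorem, and Section~\ref{sec:constr} constructs the unbiased tests. Section~\ref{sec:logistic} applies the results to five tests for the logistic distribution, and Section~\ref{sec:concl} lists open questions. The Appendix supplies the linear expansions that are used.

\section{Power under arbitrary alternatives and consistency}\label{sec:main}

We regard $\Xi=(\kappa,\psi)$ as a map into $\ell^\infty(\cT)\times\R^2$ with the supremum norm, and denote its coordinates by $\Xi_t$. Euclidean norms of vectors and matrices are written $|\cdot|$. Weak convergence is meant in the sense of \citet{vdVW96}. All suprema are assumed measurable, as they are in our examples. For $x\in\R^m$ and $\theta\in\R^2$ put $x_j^\theta=x_j+(\theta_1+\theta_2x_j)/\sqrt m$. Our standing assumptions are as follows.

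\begin{itemize}
\item[(A1)] For a nonconstant sample, \eqref{eq:est} has at most one solution.
\item[(A2)] For some $\ell\ge0$ we have $\|\Xi(x)\|\le C(1+|x|)^\ell$ and $\E_{F_0}|X_1|^{2\ell}<\infty$. Under $F_0$, the sum $m^{-1/2}\sum_{j\le m}\Xi(X_j)$ converges weakly to a tight centred Gaussian limit.
\item[(A3)] There is a linear map $\Lambda=(\Lambda_\kappa,\Lambda_\psi):\R^2\to\ell^\infty(\cT)\times\R^2$, with $\Lambda_\psi$ invertible, such that
\[
\Omega_x(r)=\sup_{|\theta|\le r}\Big\|\frac1{\sqrt m}\sum_{j=1}^m\big[\Xi(x_j^\theta)-\Xi(x_j)\big]-\Lambda\theta\Big\|
\]
satisfies $\Omega_{(X_1,\dots,X_m)}(r)\cp0$ under $F_0$ for each $r>0$. The function $g=\kappa-\Lambda_\kappa\Lambda_\psi^{-1}\psi$ is not almost everywhere zero.
\end{itemize}

These are the usual conditions for a limit null distribution. By (A1), $Z_n$ is affine invariant, that is, invariant under $x\mapsto bx+c$ with $b>0$. By Lemma~\ref{lem:root}, under $F_0$ we have $Z_n=n^{-1/2}\sum_jg(X_j)+o_\PP(1)$. Hence $Z_n$ converges weakly to a nonzero tight centred Gaussian element $Z$. On $(0,\infty)$ the distribution function of $\|Z\|$ is positive, log-concave and less than one, and therefore continuous and strictly increasing. It follows that $c_n\to c>0$, where $\PP(\|Z\|>c)=\alpha$.

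We distinguish two ways in which a test can respond to outliers. They are related to the test resistance of \citet{Ylv77}.

\begin{itemize}
\item[(B)] \emph{Bounded influence.} The function $\Xi$ is bounded, and
\[
\sup_t\int\big[\Xi_t(x+\theta_1+\theta_2x)-\Xi_t(x)\big]^2\,\mathrm dF(x)\to0\quad\text{as }|\theta|+\|F-F_0\|\to0.
\]
\item[(O)] \emph{Outlier sensitivity.} There are absolutely continuous distributions $Q_n$ such that, for every fixed $k\ge1$, the test $\phi_n$ rejects with probability tending to one when $k$ observations are drawn from $Q_n$ and the others from $F_0$, all independently.
\end{itemize}

\begin{theorem}\label{thm:main}
Under the standing assumptions there are affine invariant randomised tests $\phi_n^*$, unbiased for every $n$, for which the following statements hold as $n\to\infty$.
\begin{itemize}
\item[(a)] Uniformly over all distributions $F$ on $\R$,
\[
\E_F\phi_n^*\ge\Gamma_\alpha(\beta_n(F))-o(1).
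\]
Moreover, $\E_{F_0}|\phi_n^*-\phi_n|\to0$, and $\E_F\phi_n^*\to1$ for every fixed $F\notin\cF$.
\item[(b)] If (B) holds, then $\E_F\phi_n^*\ge\beta_n(F)-o(1)$, uniformly over all $F$.
\item[(c)] If (O) holds, the bound in (a) is optimal at every power. For each $\beta\in(\alpha,1)$ there are absolutely continuous $F_n$ with $\beta_n(F_n)\to\beta$ such that every sequence of unbiased tests $\widetilde\phi_n$ satisfies $\limsup_n\E_{F_n}\widetilde\phi_n\le\Gamma_\alpha(\beta)$.
\end{itemize}
\end{theorem}

Parts (a) and (b) are proved in Section~\ref{sec:constr}.

\begin{proof}[Proof of (c)]
Put $\lambda=\log\{(1-\alpha)/(1-\beta)\}$ and $F_n=(1-\lambda/n)F_0+(\lambda/n)Q_n$. The number of observations from $Q_n$ is asymptotically Poisson with mean $\lambda$, so (O) gives $\beta_n(F_n)\to1-(1-\alpha)e^{-\lambda}=\beta$. The bound in Theorem~\ref{thm:one} tends to $1-(1-\alpha)(1+\lambda)e^{-\lambda}=\Gamma_\alpha(\beta)$.
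\end{proof}

We define the \emph{price of unbiasedness} for $\phi_n$ by
\[
\Pi_n=\inf_{\phi\text{ unbiased}}\ \sup_F\ \big[\beta_n(F)-\E_F\phi\big].
\]

\begin{corollary}\label{cor:price}
Under the standing assumptions, $\limsup_n\Pi_n\le(1-\alpha)/e$. Under (O) we have $\Pi_n\to(1-\alpha)/e$, and under (B) we have $\Pi_n\to0$.
\end{corollary}
\begin{proof}
The maximum of $\beta-\Gamma_\alpha(\beta)$ is $(1-\alpha)/e$, attained when $1-\beta=(1-\alpha)/e$. Furthermore, $\Pi_n\ge\beta_n(F_0)-\alpha\to0$. Now apply Theorem~\ref{thm:main}.
\end{proof}

Since $\Gamma_\alpha(1)=1$, the tests $\phi_n^*$ are consistent along every sequence of alternatives along which $\phi_n$ is consistent. Hence every detection rate of $\phi_n$, in any metric and over any class of alternatives, is preserved.

The price is caused by the requirement that the bias be exactly zero. Indeed, $\max(\phi_n,\phi_n^*)$ has size $\alpha+o(1)$. Multiplied by a factor $1-o(1)$, it has size $\alpha$ and power at least $\max\{\alpha,\beta_n(F)\}-o(1)$, uniformly in $F$. Thus under (O), at the $5\%$ level, a uniformly vanishing bias can be had at no asymptotic cost, whereas zero bias costs about $35$ percentage points of power in the worst case.

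\section{Construction of the unbiased tests}\label{sec:constr}

We split the sample into blocks. The test will be $\alpha$ plus terms whose expectations are nonnegative multiples of squares of quantities that vanish under $H_0$. Estimating a square from independent subsamples is the idea behind \citet{Lehmann51}, and sums of squares are used in the same way by \citet{McC25}. The task here is to choose such terms so that their sum stays in $[0,1]$ and follows a prescribed test.

\subsection{A second-order Stein identity}

For $V_1,\dots,V_N\in\R^d$ put
\[
W=\frac1{\sqrt N}\sum_{i=1}^NV_i,\qquad S=\frac1N\sum_{i=1}^NV_iV_i^\top.
\]
Let $W_{ij}$ and $S_{ij}$ be the same expressions with the summands $i$ and $j$ omitted. The next proof uses the leave-one-out argument of \citet{Stein72} and the Ornstein--Uhlenbeck interpolation of \citet{Barbour90} and \citet{Goetze91}, both taken to second order. For a use of leave-one-out arguments to control the level of tests for a mean, see \citet{ZD26}.

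\begin{proposition}\label{prop:stein}
Let $\zeta\sim\mathrm N_d(0,\Sigma)$, where $\Sigma$ may be singular. Let $q\in C^\infty(\R^d)$ equal a nonnegative constant outside a compact set, and suppose that $\E q(\zeta)=0$ and $\E q(\zeta+h)\ge0$ for all $h\in\R^d$. Let $B,\eps>0$. Then there are $\delta>0$ and a smooth, compactly supported function $\chi$ on the symmetric matrices, with $0\le\chi\le1$ and $\chi(s)=1$ for $|s-\Sigma|\le2\delta$, with the following property. For every sufficiently large $N$ there is a statistic $D=D(V_1,\dots,V_N)$ such that
\begin{itemize}
\item[(i)] $|D-\chi(S)q(W)|\le\eps$ whenever all $|V_i|\le B$;
\item[(ii)] if the $V_i$ are iid.\ with $|V_i|\le B$, then $\E D\ge0$, with equality if $\E V_1=0$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The Stein equation.} For a function $H$ with values in the symmetric matrices and a symmetric matrix $s$ define, with summation over repeated indices,
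\[
\cA_sH(w)=(w_aw_b-s_{ab})H_{ab}(w)-2s_{ac}w_b\,\partial_cH_{ab}(w)+s_{ac}s_{be}\,\partial_c\partial_eH_{ab}(w).
\]
We take
\[
H(w)=\int_0^1(1-u)\,\E\nabla^2q\big(uw+\sqrt{1-u^2}\,\zeta\big)\,\mathrm du.
\]
The derivatives of $q$ have compact support, so $\E|\nabla^{k+2}q(uw+\sqrt{1-u^2}\zeta)|\le C(1+u|w|)^{-5}$ for $0\le k\le3$. Each derivative of $H$ produces a factor $u$, and hence
\begin{equation}\label{eq:decay}
|\nabla^kH(w)|\le C(1+|w|)^{-k-1},\qquad0\le k\le3.
\end{equation}
Since $h\mapsto\E q(\zeta+h)$ has a minimum at $0$, we have $\E\nabla q(\zeta)=0$. Therefore $f(u)=\E q(uw+\sqrt{1-u^2}\zeta)$ satisfies $f(0)=f'(0)=0$. Gaussian integration by parts gives
\[
f''(u)=\E\big[(w_aw_b-\Sigma_{ab})\partial_{ab}q-2u\Sigma_{ac}w_b\,\partial_{abc}q+u^2\Sigma_{ac}\Sigma_{be}\,\partial_{abce}q\big],
\]
with the derivatives evaluated at $uw+\sqrt{1-u^2}\zeta$. We also have $\E H(\zeta+h)=\int_0^1(1-u)\E\nabla^2q(\zeta+uh)\,\mathrm du$. Taylor's formula, applied to $f$ and to $u\mapsto\E q(\zeta+uh)$, now yields
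\begin{equation}\label{eq:stein}
\cA_\Sigma H=q,\qquad h^\top\E H(\zeta+h)\,h=\E q(\zeta+h)\ge0.
\end{equation}

\emph{Definition of $D$.} Let $s$ range over the nonnegative definite matrices of trace at most $B^2$, let $\zeta_s\sim\mathrm N_d(0,s)$, and put $J(w)=(1+|w|^2)^{-1}I_d$. Then $\cA_sJ(w)$ is bounded and tends to $1$ as $|w|\to\infty$, both uniformly in $s$. Fix $\gamma>0$ with $\gamma|\cA_sJ|\le\eps/3$. By \eqref{eq:decay} and by interpolation between the two covariance matrices,
\[
|\cA_sH-\cA_\Sigma H|\le C|s-\Sigma|,\qquad|\E H(\zeta_s+h)-\E H(\zeta+h)|\le C|s-\Sigma|(1+|h|)^{-3}.
\]
So we can choose $\delta$ such that $|s-\Sigma|\le3\delta$ implies, for all $w$ and $h$,
\begin{equation}\label{eq:delta}
|\cA_sH(w)-q(w)|\le\frac{\min(\eps,\gamma)}3,\qquad|\E H(\zeta_s+h)-\E H(\zeta+h)|\le\frac{\gamma}{2(1+B^2+|h|^2)}.
\end{equation}
Let $\chi$ be a cut-off as in the statement that vanishes for $|s-\Sigma|\ge3\delta$. Put
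\[
M(w,s)=\chi(s)H(w)+\gamma J(w),\qquad D=\frac1N\sum_{i\ne j}V_i^\top M(W_{ij},S_{ij})V_j.
\]

\emph{Proof of (i).} The derivatives of $M$ up to order three are bounded. With $M$ and its derivatives evaluated at $(W,S)$, we thus have, uniformly in the data,
\begin{align*}
M(W_{ij},S_{ij})={}&M-\frac{\partial_wM[V_i+V_j]}{\sqrt N}+\frac{\partial_w^2M[V_i,V_j]}N+\frac{E_i+E_j}N+O(N^{-3/2}),
\end{align*}
where $E_i=\frac12\partial_w^2M[V_i,V_i]-\partial_sM[V_iV_i^\top]$. We insert this into $D$. The first term contributes $(W_aW_b-S_{ab})M_{ab}$. In the other terms the diagonal $i=j$ may be added at a cost of $O(N^{-1/2})$. The second and third terms then contribute $-2S_{ac}W_b\partial_cM_{ab}$ and $S_{ac}S_{be}\partial_c\partial_eM_{ab}$. The fourth contributes $2N^{-3/2}\sum_iV_i^\top E_iW$, which is $O(N^{-1/2})$ because $|E_i||W|$ is bounded by \eqref{eq:decay}. The remainder also contributes $O(N^{-1/2})$. Consequently
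\[
D=\chi(S)\cA_SH(W)+\gamma\cA_SJ(W)+O(N^{-1/2}).
\]
Together with \eqref{eq:delta}, this proves (i). It also shows that $D$ is uniformly bounded, and that $D\ge\gamma/3$ if $|W|$ and $N$ are sufficiently large.

\emph{Proof of (ii).} Put $\vartheta=\E V_1$. Independence gives the exact formula
\begin{equation}\label{eq:exact}
\E D=(N-1)\,\vartheta^\top\E M(W_{12},S_{12})\,\vartheta,
\end{equation}
which vanishes if $\vartheta=0$. Suppose that for infinitely many $N$ some law of $V_1$ has $\E D<0$. If $\sqrt N|\vartheta|\to\infty$ along a subsequence, then $|W|\to\infty$ in probability and $\liminf\E D\ge\gamma/3$, which is impossible. So along a subsequence $\sqrt N\vartheta\to h$, $\vartheta/|\vartheta|\to v$ and $\E V_1V_1^\top\to s$, with $h=|h|v$. By the Lindeberg theorem and the law of large numbers, $(W_{12},S_{12})$ converges weakly to $(\zeta_s+h,s)$. Hence
\[
v^\top\E M(W_{12},S_{12})v\to\chi(s)\,v^\top\E H(\zeta_s+h)v+\gamma\,\E\big(1+|\zeta_s+h|^2\big)^{-1}.
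\]
By \eqref{eq:stein}, and by continuity if $h=0$, we have $v^\top\E H(\zeta+h)v\ge0$. So \eqref{eq:delta} bounds the first term below by $-\gamma/\{2(1+B^2+|h|^2)\}$. By Jensen's inequality the second term is at least $\gamma/(1+B^2+|h|^2)$. The limit is positive, which by \eqref{eq:exact} contradicts $\E D<0$.
\end{proof}

\subsection{Rare events and additivity over blocks}

In contrast to a single outlier, a rare event that occurs twice can be used by an unbiased test.

\begin{lemma}\label{lem:flag}
Consider $N$ iid.\ blocks of data. Let $I_i$ be the indicator that block $i$ lies in a given set, and put $K=\sum_iI_i$ and $K_{ij}=K-I_i-I_j$. Let $p_0\in[0,1]$, and let $r_{ij}\in[0,1]$ depend only on the blocks other than $i$ and $j$. Then
\[
R=\sum_{i\ne j}\frac{(I_i-p_0)(I_j-p_0)\,r_{ij}}{(K_{ij}+1)(K_{ij}+2)}
\]
satisfies $\E R\ge0$, with equality if $\E I_1=p_0$. Up to an error of at most $2p_0N^2$, the statistic $R$ equals $0$ if $K\le1$ and an average of some of the $r_{ij}$ if $K\ge2$.
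\end{lemma}
\begin{proof}
The expectation of each summand is a nonnegative multiple of $(\E I_1-p_0)^2$. Replacing $(I_i-p_0)(I_j-p_0)$ by $I_iI_j$ changes each summand by at most $2p_0$. After this replacement only the $K(K-1)$ pairs with $I_i=I_j=1$ contribute, and each has denominator $K(K-1)$.
\end{proof}

Under an arbitrary distribution, $Z_n$ need not have a linear expansion. The next lemma, proved in Appendix~\ref{app:add}, shows that such a failure can be recognised from the individual blocks.

\begin{lemma}\label{lem:add}
There are affine invariant sets $A_m\subset\R^m$, with $F_0^m(A_m)\to1$ and $F^m(A_m)\to0$ for every $F\notin\cF$, that have the following property. Fix $N'\ge1$, put $m=\lfloor n/N'\rfloor$, and let $Z^{(i)}$ be the value of $Z_m$ on the $i$th block of $m$ consecutive observations. Let the sample be drawn from any distribution $F_n$ with $F_n^m(A_m)\ge1/2$. Then, as $n\to\infty$,
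\begin{equation}\label{eq:add}
\one\{\text{all $N'$ blocks lie in }A_m\}\ \Big\|Z_n-\frac1{\sqrt{N'}}\sum_{i=1}^{N'}Z^{(i)}\Big\|\cp0.
\end{equation}
Under (B) the indicator may be omitted, and after an affine transformation of $F_n$ we have $Z^{(1)}=m^{-1/2}\sum_{j\le m}g(X_j)+o_\PP(1)$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}(a) and (b)}

Fix $0<\eps<1-\alpha$. We construct, for all large $n$, an unbiased test $\phi$ that has the required properties up to errors that vanish with $\eps$. In this subsection $C$ denotes constants depending only on $\alpha$. No lower bound on $n$ will depend on $F$.

\medskip\noindent\emph{Step 1. Choice of constants.}
Choose $\eta\in(0,c/6)$ with $\PP(\|Z\|\ge c-6\eta)<\alpha/(1-\eps)$. Since $\|Z\|$ has Gaussian tails, there is an integer $L\ge1/\eps$ with
\begin{equation}\label{eq:L}
\PP(\|Z\|\ge\eta\sqrt L)\le\eps/L^2.
\end{equation}
Put $\nu=\lceil L/\eps\rceil$ and $u=1/(2\nu L)$.

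Given $t_1,\dots,t_d\in\cT$ and $B>0$, write $z^\circ=(z(t_1),\dots,z(t_d))$, and let $[z^\circ]$ be the projection of $z^\circ$ onto the centred Euclidean ball of radius $B$. Let $\Sigma$ be the covariance matrix of $[Z^\circ]$, and let $\zeta\sim\mathrm N_d(0,\Sigma)$. By tightness of $Z$, we can choose first the points and a map $\tau:\cT\to\{t_1,\dots,t_d\}$, and then $B$, such that
\begin{equation}\label{eq:net}
\PP\Big(\|Z-Z\circ\tau\|\ge\frac{u\eta}2\Big)\le\frac\eps{L^2},\qquad\E\big|Z^\circ-[Z^\circ]\big|^2\le\Big(\frac{u\eta}2\Big)^2\frac\eps{L^2}.
\end{equation}
With enough points and $B$ large, the law of $\|\zeta\|=\max_l|\zeta_l|$ is as close as we wish to that of $\|Z\|$. So we may also assume that
\[
\alpha<\PP(\|\zeta\|\ge c-5\eta)\le\PP(\|\zeta\|>c-6\eta)<\alpha/(1-\eps).
\]
Let $f_1$ be smooth, even and nonincreasing on $[0,\infty)$, equal to $1$ on $[0,c-6\eta]$ and to $0$ on $[c-5\eta,\infty)$. Put
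\[
f(w)=\prod_{l=1}^df_1(w_l),\qquad q(w)=\alpha\,\frac{1-f(w)}{1-\E f(\zeta)}-\alpha.
\]
Then $\E q(\zeta)=0$, $0\le\alpha+q\le1$, and
\begin{equation}\label{eq:qbig}
\alpha+q(w)\ge1-\eps\quad\text{if }\|w\|\ge c-5\eta.
\end{equation}
By \citet{Anderson55}, a shift cannot increase the centred Gaussian measure of a symmetric convex set. Since $f$ is a mixture of indicators of symmetric boxes, $\E q(\zeta+h)\ge0$ for all $h$. We apply Proposition~\ref{prop:stein} with the bound $2B$ and obtain $\delta$ and $\chi$. Finally we put $N=Lk$, where $k$ is a large fixed integer. All lower bounds on $k$ needed below are independent of $n$ and $F$.

\medskip\noindent\emph{Step 2. The test.}
Form $N'=N+k$ blocks as in Lemma~\ref{lem:add}, and arrange them in $L+1$ groups of $k$ blocks. The blocks $1,\dots,N$ make up the $L$ \emph{main} groups, and the last group is the \emph{pilot}.

Call block $i$ \emph{flagged}, and put $I_i=1$, if it is not in $A_m$ or if $\|Z^{(i)}\|>\log N$. Otherwise put $I_i=0$. Let $K$ be the number of flagged main blocks. Define
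\[
V_i=[Z^{(i)\circ}]-\E_{F_0}[Z^{(i)\circ}],\qquad U_i=(1-I_i)\left(\frac{Z^{(i)}-V_i\circ\tau}{\eta\sqrt N},\ \frac{V_iV_i^\top-\Sigma}{\delta N}\right).
\]
Here $V_i$ is viewed as a function on $\{t_1,\dots,t_d\}$, and the norm of a pair is the larger of the norms of its components. For large $k$ we always have $\|U_i\|\le u$. Call a group \emph{suspicious} if at least one of the following occurs:
\begin{itemize}
\item it contains a flagged block;
\item the sum of its $Z^{(i)}$ has norm greater than $\eta\sqrt N$;
\item some initial partial sum of its $U_i$ has norm greater than $u$.
\end{itemize}
Let $K'$ be the number of suspicious main groups, and let $\mathcal E$ be the event that the pilot is not suspicious.

Let $p$ and $\rho$ be the probabilities under $F$ that a block is flagged and that a group is suspicious. Let $p_0$ and $\rho_0$ be their values under $H_0$. For large $k$ and then large $n$,
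\begin{equation}\label{eq:null}
p_0\le\eps/N^2,\qquad\rho_0\le8\eps/L^2.
\end{equation}
To see this, note that under $H_0$ the $Z^{(i)}$ converge to independent copies of $Z$, and that the centring constant in $V_i$ tends to $0$ by symmetry. The first bound follows from the Gaussian tails of $\|Z\|$. In the second bound, flagged blocks contribute $kp_0\le\eps/L^2$, and off this event the factors $1-I_i$ can be dropped. In the limit, the sum of the $Z^{(i)}$ contributes at most $\eps/L^2$ by \eqref{eq:L}. The first components of the $U_i$ are symmetric in the limit, so L\'evy's maximal inequality, \eqref{eq:net} and Chebyshev's inequality bound their contribution by $4\eps/L^2$. The second components are centred in the limit, and by Kolmogorov's inequality they contribute at most $\eps/L^2$ for large $k$.

Compute $W$, $S$ and $D$ from the main blocks, and put $G=\alpha+\chi(S)q(W)\in[0,1]$. For large $k$, altering or omitting two of the $V_i$ changes $G$ by at most $\eps$. Let $R$ be the statistic of Lemma~\ref{lem:flag} for the flagged main blocks, with $r_{ij}=1-\alpha-\chi(S_{ij})q(W_{ij})$. Let $R'$ be the same statistic for the suspicious main groups, with $L$, $\rho_0$ and $1-\alpha$ in place of $N$, $p_0$ and $r_{ij}$. Put
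\[
\Delta=(D+R)\one_{\mathcal E}+R'\one_{\mathcal E^c},\qquad
G^\sharp=\begin{cases}G&\text{on }\mathcal E\cap\{K\le1\},\\ \alpha&\text{on }\mathcal E^c\cap\{K'\le1\},\\ 1&\text{otherwise.}\end{cases}
\]
Proposition~\ref{prop:stein}(i), Lemma~\ref{lem:flag} and \eqref{eq:null} show that $|\alpha+\Delta-G^\sharp|\le16\eps$ for all data. Therefore
\[
\phi=\alpha+\frac{\Delta}{1+16\eps/\min(\alpha,1-\alpha)}
\]
takes values in $[0,1]$, and $|\phi-G^\sharp|\le C\eps$. The pilot is independent of the main groups. So Proposition~\ref{prop:stein}(ii) and Lemma~\ref{lem:flag} give $\E_F\Delta\ge0$ for every $F$, with equality under $H_0$. Thus $\phi$ is unbiased, and it is affine invariant by construction.

Switching to $R'$ costs little under any $F$, because
\begin{equation}\label{eq:switch}
\PP_F(\mathcal E^c,\,K'\le1)=\rho(1-\rho)^L+L\rho^2(1-\rho)^{L-1}\le5/L\le5\eps.
\end{equation}

\medskip\noindent\emph{Step 3. Comparison when no block is flagged.}
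We claim that for large $n$ and all $F$,
\begin{equation}\label{eq:compare}
\PP_F(\mathcal E,\ K=0,\ \phi_n=1,\ G<1-\eps)\le2\eps.
\end{equation}
If $p>1/2$, then $\PP_F(K\le1)\le(N+1)2^{-N}\le\eps$ for large $k$. So let $p\le1/2$.

We use a stopping argument of the type introduced by \citet{HJ74}. Add up the $U_i$ of one group, and restart the sum whenever its norm exceeds $u$. A completed stretch has norm at most $2u$. Given the past, a further stretch is completed with probability at most $\rho$. The total can have norm greater than $2\nu u=1/L$ only if $\nu$ stretches are completed, which has probability at most $\rho^\nu$. Hence
\begin{equation}\label{eq:HJ}
\PP_F\Big(\mathcal E,\ \Big\|\sum_{i=1}^NU_i\Big\|>1\Big)\le(1-\rho)L\rho^\nu\le L/\nu\le\eps.
\end{equation}
By Lemma~\ref{lem:add}, for large $n$ the left side of \eqref{eq:add} exceeds $\eta$ with probability at most $\eps$, uniformly over all $F$ with $p\le1/2$. Outside these two exceptional events, on $\mathcal E\cap\{K=0\}$ we have $|S-\Sigma|\le\delta$ and
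\[
\|Z_n\|\le\frac1{\sqrt N}\Big\|\sum_{i\le N}Z^{(i)}\Big\|+\frac1{\sqrt N}\Big\|\sum_{i>N}Z^{(i)}\Big\|+\eta\le\|W\|+3\eta.
\]
Since $c_n\ge c-\eta$ for large $n$, rejection by $\phi_n$ then implies $G\ge1-\eps$ by \eqref{eq:qbig}. This proves \eqref{eq:compare}.

\medskip\noindent\emph{Step 4. The power bound.}
If $p=1$, then $G^\sharp=1$ almost surely. So assume $p<1$, and put
\[
x=\PP_F(K=0)=(1-p)^N,\qquad b=\E_F(1-G\mid K=0).
\]
Given $K=0$, the vectors $V_1,\dots,V_N$ are still iid.\ and bounded by $2B$. Proposition~\ref{prop:stein}, applied to this conditional law, gives $b\le1-\alpha+\eps$. Given $K=1$, replace the flagged block by an independent block conditioned to be unflagged. This changes $G$ by at most $\eps$ and produces the conditional law given $K=0$. Hence $\E_F(1-G\mid K=1)\le b+\eps$. Furthermore, for large $k$,
\[
\PP_F(K=1)=Npx+Np^2(1-p)^{N-1}\le x\log(1/x)+4/N\le x\log(1/x)+\eps.
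\]
Put $y=(1-\rho)\min(b,1-\alpha)\,x$, so that $y\le(1-\alpha)x$. The preceding bounds and \eqref{eq:switch} give
\[
1-\E_F\phi\le y\Big(1+\log\frac1x\Big)+C\eps\le y\Big(1+\log\frac{1-\alpha}y\Big)+C\eps=1-\Gamma_\alpha(1-y)+C\eps,
\]
where $y\log(1/y)=0$ for $y=0$. On the other hand, \eqref{eq:compare} yields
\[
y\le\E_F\big[(1-G)\one_{\mathcal E\cap\{K=0\}}\big]\le1-\beta_n(F)+3\eps.
\]
As $\Gamma_\alpha$ is nondecreasing, we obtain
\begin{equation}\label{eq:final}
\E_F\phi\ge\Gamma_\alpha(\beta_n(F)-3\eps)-C\eps\qquad\text{for all }F.
\end{equation}
Under $H_0$, \eqref{eq:null} and \eqref{eq:compare} give $\E(\phi_n-\phi)^+\le C\eps$. Since $\E(\phi_n-\phi)\to0$, it follows that for large $n$
\begin{equation}\label{eq:equiv}
\E_{F_0}|\phi_n-\phi|\le C\eps.
\end{equation}

\medskip\noindent\emph{Step 5. Bounded influence.}
Under (B) we extend \eqref{eq:compare} from $\{K=0\}$ to $\{K\le1\}$. Again we may assume $p\le1/2$, so that $\PP_F(\|Z^{(1)}\|\le\log N)\ge1/2$. By Lemma~\ref{lem:add}, $\|Z^{(1)}\|=\xi+o_\PP(1)$, where $\xi=\|m^{-1/2}\sum_{j\le m}g(X_j)\|$. With $C_g=\sup_x\|g(x)\|<\infty$, the bounded differences inequality gives
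\[
\PP(|\xi-\E\xi|>t)\le2\exp\{-t^2/(2C_g^2)\}.
\]
Hence $\E\xi\le\log N+1+2C_g$ for large $n$. For large $k$ and then large $n$, it follows that $\max_i\|Z^{(i)}\|\le2\log N$ with probability at least $1-\eps$.

Now \eqref{eq:add} holds without the indicator, and \eqref{eq:HJ} is unchanged. A single flagged block, which is missing from $\sum_iU_i$, adds at most $(2\log N+2B)/\sqrt N\le\eta$ to the bound on $\|Z_n\|$ in Step 3. It adds at most $(4B^2+|\Sigma|)/N\le\delta$ to the bound on $|S-\Sigma|$. So we still have $\chi(S)=1$, and $\phi_n=1$ still implies $\|W\|\ge c-5\eta$. Thus \eqref{eq:compare} holds for $K\le1$, with $3\eps$ on the right. Together with \eqref{eq:switch}, this gives
\begin{equation}\label{eq:robust}
\E_F(\phi_n-\phi)^+\le C\eps\qquad\text{for all }F.
\end{equation}

\medskip\noindent\emph{Step 6. Conclusion.}
Let $\phi_n^*$ be the test $\phi$ for $\eps=\eps_n$, where $\eps_n\to0$ so slowly that all lower bounds on $n$ are met and the block length $m$ tends to infinity. For the finitely many remaining $n$ put $\phi_n^*=\alpha$. The uniform bounds and the equivalence under $H_0$ follow from \eqref{eq:final}, \eqref{eq:equiv}, \eqref{eq:robust} and the uniform continuity of $\Gamma_\alpha$. For fixed $F\notin\cF$ we have $F^m(A_m)\to0$. So the pilot and the first two main groups are suspicious with probability tending to one, and on this event $\phi_n^*\ge1-C\eps_n$.\qed

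\section{Application to the logistic distribution}\label{sec:logistic}

Let $F_0(x)=(1+e^{-x})^{-1}$. For fixed $a>0$, the statistic of \citet{AES21} is
\[
T_{n,a}=n\int_{-\infty}^\infty\Big|\frac1n\sum_{j=1}^n\big(it-\tanh(Y_{n,j}/2)\big)e^{itY_{n,j}}\Big|^2e^{-at^2}\,\mathrm dt.
\]
It equals $\|Z_n\|^2$ for $\kappa(x)=(t\mapsto(it-\tanh(x/2))e^{itx})$ in $L^2(e^{-at^2}\mathrm dt)$, viewed as a real Hilbert space. The classical tests use $\kappa(x)=(t\mapsto\one\{x\le t\}-F_0(t))$. The supremum over rational $t$ gives the Kolmogorov--Smirnov test (KS). The norm of $L^2(\mathrm dF_0)$ gives the Cram\'er--von Mises test (CM) and, after centring, the Watson test (WA). Since $f_0=F_0(1-F_0)$, the norm of $L^2(\mathrm dt)$ gives the Anderson--Darling test (AD).

We consider the estimating functions
\begin{align*}
\psi^{ME}(x)&=\big(x,\ x^2-\pi^2/3\big),\\
\psi^{ML}(x)&=\big(\tanh(x/2),\ x\tanh(x/2)-1\big),\\
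\psi^{B}(x)&=\big(\tanh(x/2),\ \tanh^2(x/2)-1/3\big).
\end{align*}
The first two give the moment and maximum-likelihood estimators used by \citet{AES21}. The third is bounded. It matches the first two moments of the values $F_0(Y_{n,j})$ to those of the uniform law.

\begin{theorem}\label{thm:logistic}
Theorem~\ref{thm:main}(a) applies to each of these five tests with each of these three estimators, and $\Pi_n$ has the limit shown in Table~\ref{tab:price}. Where this limit is positive, the curve $\Gamma_\alpha$ is optimal in the sense of Theorem~\ref{thm:main}(c).
\end{theorem}

\begin{table}[ht]
\centering
\caption{Limiting price of unbiasedness for tests of fit to the logistic family}\label{tab:price}
\medskip
\begin{tabular}{|l|ccc|}
\hline
Test & $\psi^{ME}$ & $\psi^{ML}$ & $\psi^{B}$\\
\hline
$T_{n,a}$, KS, CM, WA & $(1-\alpha)/e$ & $(1-\alpha)/e$ & $0$\\
AD & $(1-\alpha)/e$ & $(1-\alpha)/e$ & $(1-\alpha)/e$\\
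\hline
\end{tabular}
\end{table}

\begin{proof}
The standing assumptions are checked in Appendix~\ref{app:check}. By Corollary~\ref{cor:price}, it remains to verify (B) or (O).

For $T_{n,a}$, CM and WA, the function $(\kappa,\psi^B)$ is bounded and norm continuous. The integrand in (B) is then bounded and tends to zero uniformly in $t$ and on compact sets of $x$, which gives (B). For KS, the integrand of a coordinate of $\kappa$ is the indicator of an interval whose $F_0$-measure tends to zero uniformly in $t$. Its $F$-measure is larger by at most $2\|F-F_0\|$, so (B) holds again.

For (O), let $Q_n$ be uniform on $[n^2,n^2+1]$ and fix $k\ge1$. The moment and maximum-likelihood estimators exist for every nonconstant sample. The second equation in \eqref{eq:est} gives $\max_j|Y_{n,j}|\le2\sqrt n$ for $\psi^{ME}$. It gives $\max_j|Y_{n,j}|\le n+1$ for $\psi^{ML}$, since $y\tanh(y/2)\ge\max(0,|y|-1)$. In both cases $\widehat\sigma_n\ge n/5$ with probability tending to one. The $n-k$ logistic observations have range $O_\PP(\log n)$, so their residuals differ from each other by $o_\PP(1)$. The outliers contribute $o(n)$ to the first equation in \eqref{eq:est}, and hence these residuals tend to $0$ uniformly, in probability.

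The empirical distribution function $\widehat F_n$ of all residuals therefore converges weakly, in probability, to the point mass at $0$. For each of the five tests, $\|Z_n\|/\sqrt n$ is thus bounded away from $0$ in probability. For $T_{n,a}$ this uses that $\kappa$ is bounded and continuous with $\kappa(0)\ne0$. This proves (O) for $\psi^{ME}$ and $\psi^{ML}$.

With $\psi^B$, the $k$ outliers alter the normalised estimating equations by $O(n^{-1/2})$. So $(\widehat\mu_n,\widehat\sigma_n)\cp(0,1)$, by Lemma~\ref{lem:root}(i) applied to $\psi^B$ alone. With probability tending to one the largest residual exceeds $n^2/2$, and then $F_0-\widehat F_n\ge1/(2n)$ on $[2\log n,n^2/2]$. Hence $n\int(\widehat F_n-F_0)^2\,\mathrm dt\cp\infty$, which is (O) for AD.
\end{proof}

\section{Conclusion and open questions}\label{sec:concl}

For norm-type tests of fit that satisfy (A1)--(A3), a single gross outlier is asymptotically the worst obstacle to exact unbiasedness. It determines the optimal curve $\Gamma_\alpha$ and the price $(1-\alpha)/e$ for outlier-sensitive tests, while tests with bounded influence have price zero.

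The tests $\phi_n^*$ are randomised and come from a diagonal argument. We have no rate for the $o(1)$ terms, and we make no claim about power at sample sizes such as $20$ or $50$. It is open how fast $\Pi_n$ converges and whether a version suitable for small samples exists. It would also be interesting to know how small a tolerated bias can be before the price reappears.

Section~\ref{sec:constr} uses the location-scale structure only through a parameter-free null distribution, a tight Gaussian limit and Lemma~\ref{lem:add}. Multivariate families can therefore be treated once that lemma is established for them. Adaptive statistics without a tight Gaussian limit, and censored samples with an unknown censoring law, would need further ideas.

\begin{thebibliography}{99}\small

\bibitem[Allison et~al.(2021)]{AES21}
Allison, J.~S., Ebner, B. and Smuts, M. (2021). Logistic or not logistic? arXiv:2108.07036.

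\bibitem[Anderson(1955)]{Anderson55}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 170--176.

\bibitem[Barbour(1990)]{Barbour90}
Barbour, A.~D. (1990). Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields}, 84, 297--322.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cohen and Sackrowitz(1975)]{CS75}
Cohen, A. and Sackrowitz, H.~B. (1975). Unbiasedness of the chi-square, likelihood ratio, and other goodness of fit tests for the equal cell case. \emph{Ann. Statist.}, 3, 959--964.

\bibitem[Durbin(1973)]{Durbin73}
Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Ann. Statist.}, 1, 279--290.

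\bibitem[G\"otze(1991)]{Goetze91}
G\"otze, F. (1991). On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.}, 19, 724--739.

\bibitem[Hoffmann-J{\o}rgensen(1974)]{HJ74}
Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued random variables. \emph{Studia Math.}, 52, 159--186.

\bibitem[Huber(1981)]{Huber81}
Huber, P.~J. (1981). \emph{Robust Statistics}. Wiley.

\bibitem[Janssen(2000)]{Janssen00}
Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Ann. Statist.}, 28, 239--253.

\bibitem[Jure\v{c}kov\'a and Kalina(2012)]{JK12}
Jure\v{c}kov\'a, J. and Kalina, J. (2012). Nonparametric multivariate rank tests and their unbiasedness. \emph{Bernoulli}, 18, 229--251.

\bibitem[Lehmann(1951)]{Lehmann51}
Lehmann, E.~L. (1951). Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.}, 22, 165--179.

\bibitem[Massey(1950)]{Massey50}
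Massey, F.~J. (1950). A note on the power of a non-parametric test. \emph{Ann. Math. Statist.}, 21, 440--443.

\bibitem[McCormack(2025)]{McC25}
McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

\bibitem[Neyman and Pearson(1936)]{NP36}
Neyman, J. and Pearson, E.~S. (1936). Contributions to the theory of testing statistical hypotheses. \emph{Statist. Res. Mem.}, 1, 1--37.

\bibitem[Stein(1972)]{Stein72}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, 2, 583--602.

\bibitem[Thompson(1966)]{Thompson66}
Thompson, R. (1966). Bias of the one-sample Cram\'er--von Mises test. \emph{J. Amer. Statist. Assoc.}, 61, 246--247.

\bibitem[van der Vaart and Wellner(1996)]{vdVW96}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

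\bibitem[Ylvisaker(1977)]{Ylv77}
Ylvisaker, D. (1977). Test resistance. \emph{J. Amer. Statist. Assoc.}, 72, 551--556.

\bibitem[Zhu and Duchi(2026)]{ZD26}
Zhu, Y. and Duchi, J.~C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

\end{thebibliography}

\appendix
\section{Linear representations under arbitrary distributions}

\subsection{Proof of Lemma \ref{lem:add}}\label{app:add}

For $x\in\R^m$ write $\Xi_x(\theta)=m^{-1/2}\sum_j\Xi(x_j^\theta)$, and let $\psi_x(\theta)$ be its $\R^2$-component. Let $\widehat F_x$ be the empirical distribution function of $x$. We begin with a deterministic statement.

\begin{lemma}\label{lem:root}
There is a constant $C_0$, depending only on $\Lambda$, such that the following statements hold for nonconstant $x\in\R^m$ and $0<r<\sqrt m$.
\begin{itemize}
\item[(i)] Suppose that $\Omega_x(r)\le1$ and $C_0(1+|\psi_x(0)|)\le r$. Then the estimators exist, the vector of residuals is $x^\theta$ for some $|\theta|\le r$, and $\|Z_m-m^{-1/2}\sum_jg(x_j)\|\le C_0\Omega_x(r)$.
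\item[(ii)] If $|\theta|\le r$, then $\Omega_{x^\theta}(r)\le2\Omega_x(3r)+C_0r^2/\sqrt m$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The continuous map $\theta\mapsto\theta-\Lambda_\psi^{-1}\psi_x(\theta)$ sends the ball $\{|\theta|\le r\}$ into itself. By Brouwer's theorem $\psi_x$ has a zero $\theta$ in this ball, and by (A1) it gives the estimators. We have $\theta=-\Lambda_\psi^{-1}\psi_x(0)+O(\Omega_x(r))$. Inserting this into the first component of $\Xi_x(\theta)$ gives the expansion.

(ii) For $|\theta'|\le r$ we have $(x^\theta)^{\theta'}=x^{\theta''}$, where $\theta''=\theta+\theta'+\theta_2'\theta/\sqrt m$ has norm at most $3r$. Subtract the expansions of $\Xi_x(\theta'')$ and $\Xi_x(\theta)$.
\end{proof}

Under (B) we take $\ell=0$ in (A2). Let $A_m$ consist of the nonconstant samples whose residual vector $y$ exists and satisfies
\[
\|\widehat F_y-F_0\|\le\frac{r_m}{\sqrt m},\qquad\Omega_y(r_m^2)\le\frac1{r_m},\qquad\max_j(1+|y_j|)^\ell\le\frac{\sqrt m}{r_m}.
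\]
These sets are affine invariant. Under $F_0$, (A2), (A3) and Lemma~\ref{lem:root} show that $y=x^\theta$ with $\theta=O_\PP(1)$, and that $\Omega_y(r)\cp0$ for each fixed $r$. The bound on $(1+|x|)f_0(x)$ gives $\sqrt m\|\widehat F_y-F_0\|=O_\PP(1)$. The moment condition gives $\max_j(1+|y_j|)^\ell=o_\PP(\sqrt m)$. We can therefore fix $r_m\to\infty$, with $r_m\le m^{1/10}$, so slowly that $F_0^m(A_m)\to1$.

By the convergence of types theorem, $\cF$ is closed in the supremum distance. So the Glivenko--Cantelli theorem gives $F^m(A_m)\to0$ for every $F\notin\cF$.

Now suppose that $F_n^m(A_m)\ge1/2$. By the Dvoretzky--Kiefer--Wolfowitz inequality, a block $x$ satisfies $\|\widehat F_x-F_n\|\le r_m/\sqrt m$ with probability tending to one. In particular, some $x\in A_m$ does so. After an affine transformation of $F_n$, we may therefore assume that $\|F_n-F_0\|\le2r_m/\sqrt m$. We restrict attention to the event, of probability tending to one, on which
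\begin{itemize}
\item every block $x$ satisfies $\|\widehat F_x-F_0\|\le3r_m/\sqrt m$, and
\item the fewer than $N'$ observations outside the blocks lie between the smallest and the largest observation in the blocks.
\end{itemize}
By exchangeability, the second property fails with probability at most $2/m$.

Let a block $x$ lie in $A_m$, with estimators $\widehat\mu,\widehat\sigma$ and residual vector $y$. Then
\[
\|F_0((\cdot-\widehat\mu)/\widehat\sigma)-F_0\|\le4r_m/\sqrt m.
\]
Evaluate this difference at $\widehat\mu$ and at $\widehat\mu+\widehat\sigma$. Since $f_0$ is continuous and positive, $\theta=\sqrt m(\widehat\mu,\widehat\sigma-1)$ is $O(r_m)$. Now $x=y^\theta$ and $\psi_y(0)=0$, so Lemma~\ref{lem:root}(ii) and the definition of $A_m$ give
\begin{equation}\label{eq:regular}
\Omega_x(r_m^2/3)=o(1),\qquad|\psi_x(0)|=O(r_m),\qquad\max_j(1+|x_j|)^\ell=o(\sqrt m),
\end{equation}
with deterministic bounds.

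Suppose that all blocks $x^{(1)},\dots,x^{(N')}$ satisfy \eqref{eq:regular}. Let $X$ be the whole sample, and put $\gamma_n=\sqrt{m/n}$. By (A2) and the last bound in \eqref{eq:regular}, the observations outside the blocks are negligible, so that
\[
\Xi_X(\theta)=\gamma_n\sum_{i=1}^{N'}\Xi_{x^{(i)}}(\gamma_n\theta)+o(1)\qquad\text{uniformly for }|\theta|\le r_m^2/3.
\]
Since $N'\gamma_n^2=1+O(1/m)$, the first two bounds in \eqref{eq:regular} hold for $X$ as well. Lemma~\ref{lem:root}(i) thus applies to $X$ and to every block. Writing $\overline Z^{(i)}=m^{-1/2}\sum_jg(x^{(i)}_j)$, we obtain
\[
Z^{(i)}=\overline Z^{(i)}+o(1),\qquad Z_n=\gamma_n\sum_{i=1}^{N'}\overline Z^{(i)}+o(1).
\]
As $\|\overline Z^{(i)}\|=o(m)$, we may replace $\gamma_n$ by $1/\sqrt{N'}$. This proves \eqref{eq:add}.

Under (B), it suffices to show that a block satisfies bounds of the form \eqref{eq:regular} with probability tending to one, whether or not it lies in $A_m$. We already know that it does so with probability at least $1/2-o(1)$. The third bound is trivial for $\ell=0$. The second follows by Chebyshev's inequality, because $\psi_x(0)$ has bounded variance and $r_m\to\infty$.

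For the first bound, put $\Omega=\Omega_x(r_m^2/3)$, and let $\Omega_j'$ be its value when $x_j$ is replaced by an independent copy. The Efron--Stein inequality \citep[Theorem~3.1]{BLM13} states that $\operatorname{Var}\Omega\le\E\sum_j\{(\Omega-\Omega_j')^+\}^2$. Bounding each difference by means of a pair $(t,\theta)$ that nearly attains the supremum in $\Omega$, we get
\[
\operatorname{Var}\Omega\le4\,\E\sup_t\sup_{|\theta|\le r_m^2/3}\frac1m\sum_{j=1}^m\big[\Xi_t(x_j^\theta)-\Xi_t(x_j)\big]^2.
\]
The right side tends to zero by (B), applied with $F=\widehat F_x$, and bounded convergence. Since $\Omega=o(1)$ with probability at least $1/2-o(1)$, it follows that $\Omega\cp0$.\qed

\subsection{The standing assumptions in the logistic case}\label{app:check}

For (A1) we use a standard monotonicity argument, see Section~6.4 of \citet{Huber81}. For all three estimators, $\psi_1$ is odd and $\psi_1'>0$. The ratio $\psi_2'/\psi_1'$ equals $2x$, $x+\sinh x$ and $2\tanh(x/2)$, respectively, so it is strictly increasing. Write $y_j=b_0+b_1x_j$ with $b_1>0$. The first equation in \eqref{eq:est} determines $b_0$ as a smooth function of $b_1$. Along this curve, for a nonconstant sample,
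\[
\frac{\mathrm d}{\mathrm db_1}\sum_j\psi_2(y_j)=\sum_j\psi_1'(y_j)\,\frac{\psi_2'(y_j)}{\psi_1'(y_j)}\,(x_j-\widetilde x)>0,
\]
where $\widetilde x$ is the mean of the $x_j$ with weights $\psi_1'(y_j)$. This proves (A1).

The growth bound in (A2) holds with $\ell=2$. For AD, note that $\|\kappa(x)\|^2\le C(1+|x|)$. All functions are centred under $F_0$, which for $T_{n,a}$ follows by partial integration from $f_0'(x)=-\tanh(x/2)f_0(x)$. The weak convergence follows from the central limit theorem in Hilbert spaces and, for KS, from Donsker's theorem.

The three functions $\psi$ and the function $\kappa$ of $T_{n,a}$ have bounded second derivatives. For them, the expansion in (A3) follows from Taylor's formula and the law of large numbers, with $\Lambda\theta=\E_{F_0}[\Xi'(X_1)(\theta_1+\theta_2X_1)]$. By symmetry $\Lambda_\psi$ is diagonal, and its diagonal entries are positive.

For the classical tests we argue as in \citet{Durbin73}. Let $\mathbb G_m=\sqrt m(\widehat F_x-F_0)$ and $t_\theta=(t-\theta_1/\sqrt m)/(1+\theta_2/\sqrt m)$. The increment in (A3) equals
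\[
\big[\mathbb G_m(t_\theta)-\mathbb G_m(t)\big]+\sqrt m\big[F_0(t_\theta)-F_0(t)\big].
\]
Uniformly for bounded $\theta$, the second term tends to $-(\theta_1+\theta_2t)f_0(t)$, both in the supremum norm and in $L^2(\mathrm dt)$. The first term is $o_\PP(1)$ in the supremum norm by asymptotic equicontinuity. It is $o_\PP(1)$ in $L^2(\mathrm dt)$ because $\mathbb G_m$ is tight in that space and affine substitutions act on it strongly continuously. The norms for CM and WA are dominated by the supremum norm. Finally, $g$ is not almost everywhere zero, since in none of the five cases does $\kappa(X_1)$ lie almost surely in a two-dimensional space.

\end{document}
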